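\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\lep}{\ell_\epsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\norm}[1]{\|#1\|}

\title{Tight Iteration Bounds for FaRSA on\\ Well-Conditioned $\ell_1$-Regularized Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the worst-case iteration count of FaRSA, the reduced-space algorithm of Chen, Curtis, and Robinson, depends on the dimension $n$ and the tolerance $\epsilon$. The setting is that of strongly convex problems whose Hessian eigenvalues lie in a fixed, sufficiently wide interval, with the method started at the origin, using its full index sets, and facing an initial optimality gap of at most one. For large $n$ and small $\epsilon$, the worst case is
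\[
\Theta\big(n\log(1/\epsilon)+n\min\{n,\log(1/\epsilon)\}^2\big)
\]
iterations. In high dimension this is $\Theta(n\log^2(1/\epsilon))$, whereas ISTA needs $O(\log(1/\epsilon))$. The upper bound holds for every search direction that the method permits. The lower bound holds for LASSO problems with every subproblem solved exactly. We also construct a degenerate LASSO problem in four variables on which, from suitable starting points, FaRSA with exact Newton directions converges only linearly and never sets either of two strictly inactive variables to zero.
\end{abstract}

\noindent\textbf{Key words.} convex optimization, sparse optimization, active-set methods, reduced-space methods, worst-case complexity, support identification

\smallskip
\noindent\textbf{AMS subject classifications.} 90C20, 90C25, 90C60, 49M37, 65K05

\section{Introduction}

In this paper, we establish matching upper and lower complexity bounds for the algorithm FaRSA of Chen, Curtis, and Robinson~\cite{CCR17}, which solves problems of the form
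\begin{equation}\label{prob}
\min_{x\in\R^n}\ F(x):=f(x)+\lambda\norm{x}_1 ,
\end{equation}
with $\lambda>0$ and $f$ smooth and strongly convex. When $f$ is also quadratic, we call \eqref{prob} a LASSO problem. An iteration of FaRSA either takes a projected Newton-type step in the nonzero variables or expands the support by a gradient step in the zero variables. The choice is made by comparing the two corresponding parts of the ISTA step. A full ISTA step is never used as a safeguard, and the main theoretical message of~\cite{CCR17} is that the method converges nonetheless. We ask how far this guarantee can be strengthened.

\subsection{Literature review and our key contributions}

Let $\lep:=\log(1/\epsilon)$. When the Hessian eigenvalues lie in a fixed interval, ISTA (see, e.g., \cite{BT09}) reaches accuracy $\epsilon$ in $O(\lep)$ iterations in every dimension. It also sets every variable with $|[\nabla f(x_*)]_i|<\lambda$ to zero after finitely many iterations, even if the solution $x_*$ is degenerate~\cite{HYZ08}. The orthant-based method OBA~\cite{KNOW} inherits a linear rate by comparing each trial point with an ISTA step. The switching test of FaRSA descends from the proportioning methods for bound-constrained quadratic optimization~\cite{Dos97,DS05}. Versions of those methods converge linearly, and terminate finitely even on degenerate problems if the proportioning parameter is large relative to the condition number.

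Less has been published for FaRSA itself. Summing the decreases established in~\cite{CCR17} gives a bound of $O(n\epsilon^{-2})$ iterations, and local superlinear convergence is studied in~\cite{CCR18}. A bound of $O(\epsilon^{-(2+p)})$, with $p>0$ a parameter, is proved without strong convexity in~\cite{CDR22} for a successor method that assigns variables near zero to a proximal gradient step. Two-metric projection methods~\cite{Ber82,WX25} also treat such variables separately. FaRSA does not, and our lower bounds come from this difference.

Exponential lower bounds are known for the LASSO homotopy~\cite{MY12}, for Wolfe's minimum-norm-point method~\cite{DHR20,DM26}, and for the Lawson--Hanson method~\cite{DM26}. These methods add one index at a time, and the bounds place no restriction on the conditioning. Here, any number of indices may enter or leave in one iteration, and the condition number is bounded. Our contributions are as follows. The algorithm parameters are arbitrary but fixed.

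\begin{enumerate}
\item[(i)] For Hessian eigenvalues in a fixed interval, $x_0=0$, and an initial gap of at most one, FaRSA with full index sets expands the support $O(\lep+\min\{n,\lep\}^2)$ times and performs $O(n\lep+n\min\{n,\lep\}^2)$ iterations (Theorem~\ref{thm:upper}).
\item[(ii)] For a suitable fixed interval, all large $n$, and all small $\epsilon$, both bounds are attained on LASSO problems with exact Newton directions (Theorem~\ref{thm:lower}). Thus, for $n\ge\lep$, the method loses a factor of order $n\lep$ against ISTA. Not even the number of support expansions is $O(\lep)$ uniformly in $n$.
\item[(iii)] On a degenerate LASSO problem in four variables, FaRSA with exact Newton directions can run forever, converge only linearly, and keep two strictly inactive variables nonzero throughout (Theorem~\ref{thm:four}). Hence, general results on finite identification or superlinear convergence require an additional assumption, such as nondegeneracy.
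\end{enumerate}

Our examples build on three known ideas: short steps can cause jamming near a boundary~\cite{Wol72}, projection can turn a Newton direction into an ascent direction~\cite{Ber82}, and slow examples can be obtained by prescribing the iterates and then interpolating~\cite{CGT10}.

\subsection{Notation}

We write $[v]_i$ for the $i$th component of $v$, $\norm{v}$ for its Euclidean norm, and $v_+$ for its componentwise positive part. The support of $v$ is the set of indices of its nonzero components, and $\mathbf 1$ is the vector of ones. The vector $\Proj(y;x)$ is obtained from $y$ by setting to zero each component whose sign differs from that of the same component of $x$.

\section{Algorithm FaRSA}

Let $r(x):=x-\operatorname{shrink}(x-\nabla f(x))$, where $[\operatorname{shrink}(y)]_i:=\sgn([y]_i)\max\{|[y]_i|-\lambda,0\}$. Split this vector as
\[
r(x)=\beta(x)+\phi(x),
\]
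where $\beta(x)$ holds the components with $[x]_i=0$ and $\phi(x)$ holds the others. By the appendix of~\cite{CCR17}, these are the optimality measures used by FaRSA. We also need the gradient of $F$ on the support,
\[
[g(x)]_i:=\begin{cases}[\nabla f(x)]_i+\lambda\sgn([x]_i)&\text{if }[x]_i\ne0,\\0&\text{otherwise.}\end{cases}
\]
If $[x]_i>0$, then $[\phi(x)]_i=\min\{[g(x)]_i,\max\{[x]_i,[g(x)]_i-2\lambda\}\}$, and the case $[x]_i<0$ is symmetric. Hence $\phi(x)$ and $g(x)$ have the same support, and $\norm{\phi(x)}\le\norm{g(x)}$.

\medskip
\noindent\textbf{Algorithm 1 (FaRSA).} Given $x_0$, $\epsilon$, and parameters $\gamma>0$, $\eta\in(0,\frac12]$, and $\xi\in(0,1)$, do the following for $k=0,1,2,\dots$
\begin{enumerate}
\item If $\max\{\norm{\beta(x_k)},\norm{\phi(x_k)}\}\le\epsilon$, stop.
\item If $\norm{\beta(x_k)}\le\gamma\norm{\phi(x_k)}$, then $k\in\Sc_\phi$. Let $g_k:=g(x_k)$ and $H_k:=\nabla^2f(x_k)$. Choose $d_k$, supported on $\Ic_k:=\{i:[\phi(x_k)]_i\neq0\}$, such that
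\begin{equation}\label{eq:dir}
g_k^Td_k\le-\frac{\norm{g_k}^4}{g_k^TH_kg_k}\quad\text{and}\quad g_k^Td_k+\tfrac12d_k^TH_kd_k\le0 .
\end{equation}
Try $y(\alpha):=\Proj(x_k+\alpha d_k;x_k)$ for $\alpha=1,\xi,\xi^2,\dots$ As long as $y(\alpha)$ has smaller support than $x_k$, accept it as $x_{k+1}$ if $F(y(\alpha))\le F(x_k)$. Once $y(\alpha)$ has the same support as $x_k$, switch to the Armijo condition with parameter $\eta$. Apply it first to the step to the boundary of the orthant (unless $\alpha=1$), and then continue backtracking.
\item Otherwise $k\in\Sc_\beta$. Set $x_{k+1}:=x_k-\alpha_k\beta(x_k)$, where $\alpha_k$ is the first of $1,\xi,\xi^2,\dots$ that gives $F(x_{k+1})\le F(x_k)-\eta\alpha_k\norm{\beta(x_k)}^2$.
\end{enumerate}

The framework of~\cite{CCR17} also allows suitable subsets of the supports of $\phi(x_k)$ and $\beta(x_k)$. Algorithm~1 uses the full sets, as do the experiments in that paper. The \emph{Newton direction} minimizes $g_k^Td+\frac12d^TH_kd$ over vectors supported on $\Ic_k$, and it satisfies \eqref{eq:dir}.

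We split $\Sc_\phi$ into $\Sc_\phi^{\rm ADD}$, the iterations in which the support shrinks, and $\Sc_\phi^{\rm SD}$, those in which it is unchanged. The following facts are established in \cite[\S3]{CCR17}; part (b) appears there within the proof of the decrease lemma for $\Sc_\phi^{\rm SD}$.

\begin{lemma}\label{lem:known}
Suppose that $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $\mu>0$.
\begin{enumerate}
\item[(a)] If $k\in\Sc_\phi$, then $x_{k+1}=y(\alpha_k)$ for some $\alpha_k\in(0,1]$, and $F(x_{k+1})\le F(x_k)$.
\item[(b)] If $k\in\Sc_\phi^{\rm SD}$, then $F(x_k)-F(x_{k+1})\ge\min\{\eta/L,\ \eta\xi(1-\eta)\mu^2/(2L^3)\}\norm{g_k}^2$.
\item[(c)] If $k\in\Sc_\beta$, then $\alpha_k\ge\min\{1,\xi/L\}$.
\end{enumerate}
\end{lemma}

\section{Complexity Analysis}\label{sec:upper}

The following assumption is in force for this entire section. Since $g(0)=0$, its last condition is just a bound on the initial gap when $x_0=0$.

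\begin{assumption}\label{ass}
The function $f$ is twice continuously differentiable with $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $\mu>0$. Moreover, $\epsilon\in(0,\frac12]$ and $F(x_0)-F(x_*)+\norm{g(x_0)}^2\le1$.
\end{assumption}

In this section, $a\lesssim b$ and $a=O(b)$ mean that $a\le Cb$ for a constant $C$ depending only on $(\mu,L,\gamma,\eta,\xi)$. Named constants depend on the same quantities.

A \emph{signed variable} is a pair $(i,\sigma)$ with $\sigma\in\{-1,1\}$. It is \emph{present} at $x$ if $\sgn([x]_i)=\sigma$. Its \emph{slack} is $\lambda+\sigma[\nabla f(x_*)]_i\ge0$, and its \emph{weight} is the square of its slack. Define $s(x)$ in the same way as $g(x)$, but with $\nabla f(x_*)$ in place of $\nabla f(x)$. Then $\norm{s(x)}^2$ is the total weight present at $x$. Finally, let
\[
\Delta(x):=F(x)-F(x_*),\qquad D(x):=f(x)-f(x_*)-\nabla f(x_*)^T(x-x_*),
\]
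and write $\Delta_k:=\Delta(x_k)$, $D_k:=D(x_k)$, and $s_k:=\norm{s(x_k)}$. We first relate these quantities.

\begin{lemma}\label{lem:basic}
For every $x$,
\begin{gather}
\Delta(x)=D(x)+s(x)^Tx,\qquad 0\le s(x)^Tx\lesssim\norm{s(x)}\sqrt{D(x)},\label{eq:split}\\
\norm{g(x)-s(x)}\le\norm{\nabla D(x)}\le\sqrt{2LD(x)},\label{eq:gs}\\
\sqrt{D(x)}\lesssim\max\{\norm{\beta(x)},\norm{\phi(x)}\}\lesssim\sqrt{D(x)}.\label{eq:eb}
\end{gather}
In particular, $\epsilon^2\lesssim D_k\le\Delta_k\le1$ for all $k\in\Sc_\phi\cup\Sc_\beta$.
\end{lemma}

\begin{proof}
Let $e:=x-x_*$, so that $\frac\mu2\norm e^2\le D(x)\le\frac L2\norm e^2$. The identity in \eqref{eq:split} follows from $\nabla f(x_*)^Tx_*+\lambda\norm{x_*}_1=0$. The number $s(x)^Tx$ is the sum of the slacks present at $x$, each multiplied by $|[x]_i|$. If a present pair $(i,\sigma)$ has positive slack, then $\sigma[x_*]_i\le0$, so $|[x]_i|\le|[e]_i|$. This proves \eqref{eq:split}.

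The vector $g(x)-s(x)$ is the restriction of $\nabla D(x)$ to the support of $x$. Since $D\geq0$ and $\nabla D$ is $L$-Lipschitz, \eqref{eq:gs} follows.

Nonexpansiveness of $\operatorname{shrink}$ gives $\norm{r(x)}\le(2+L)\norm e$. Monotonicity of $\partial\norm{\cdot}_1$, applied at $x-r(x)$ and $x_*$, gives $(r(x)-\nabla D(x))^T(e-r(x))\ge0$, and hence $\mu\norm e^2\le(1+L)\norm{r(x)}\norm e$. This proves \eqref{eq:eb}.
\end{proof}

The next lemma shows that a support expansion contracts $D$. It need not contract $\Delta$, and this is the main difficulty of the analysis.

\begin{lemma}\label{lem:beta}
There are constants $c_1\in(0,1)$ and $C_1\ge1$ such that, for all $k\in\Sc_\beta$,
\[
D_k-D_{k+1}\ge\Delta_k-\Delta_{k+1}\ge c_1D_k,\qquad \sqrt{D_k}\lesssim\norm{x_{k+1}-x_k},
\]
and the signed variables that enter in iteration $k$ have total weight at most $C_1(\Delta_k-\Delta_{k+1})$. Consequently, $\Psi_k:=s_k^2+C_1\Delta_k$ is nonincreasing over all iterations.
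\end{lemma}

\begin{proof}
Since $\norm{\beta(x_k)}>\gamma\norm{\phi(x_k)}$, \eqref{eq:eb} gives $\sqrt{D_k}\lesssim\norm{\beta(x_k)}$. With Lemma~\ref{lem:known}(c), this yields the bounds on the decrease of $\Delta$ and on the step. Only zero variables change, so $s(x)^Tx$ does not decrease, and $D$ falls by at least as much as $\Delta$.

If $(i,\sigma)$ enters, then $\lambda+\sigma[\nabla f(x_k)]_i<0$, so its slack is less than $|[\nabla D(x_k)]_i|$. The entering weight is therefore at most $2LD_k\le(2L/c_1)(\Delta_k-\Delta_{k+1})$. Finally, no signed variable enters when $k\in\Sc_\phi$.
\end{proof}

The iterations in $\Sc_\phi^{\rm SD}$ are easily counted.

\begin{lemma}\label{lem:SD}
It holds that $|\Sc_\phi^{\rm SD}|\lesssim\lep$.
\end{lemma}

\begin{proof}
If $k\in\Sc_\phi$, then \eqref{eq:eb} gives $\sqrt{D_k}\lesssim\norm{g_k}$, \eqref{eq:gs} gives $s_k\lesssim\norm{g_k}$, and \eqref{eq:split} gives $\Delta_k\lesssim\norm{g_k}^2$. By Lemma~\ref{lem:known}(b), each $k\in\Sc_\phi^{\rm SD}$ reduces $\Delta$ by a fixed fraction. The claim follows from $\epsilon^2\lesssim\Delta_k\le1$.
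\end{proof}

We now consider iterates at which the weight is large relative to the gap. At such a point, a reduced-space step must either remove a fixed fraction of the weight or be very short.

\begin{lemma}\label{lem:short}
There are constants $\tau\in(0,1)$ and $c_2>0$ such that, if $k\in\Sc_\phi$, $\Delta_k\le\tau s_k^2$, and $s_{k+1}^2\ge(1-\tau)s_k^2$, then
\[
\Delta_k-\Delta_{k+1}\ge c_2s_k\norm{x_{k+1}-x_k}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dir}, $-g_k^Td_k$ is at least $\norm{g_k}^2/L$ and at least $\frac\mu2\norm{d_k}^2$. Hence $-g_k^Td_k\ge\chi\norm{g_k}\norm{d_k}$ with $\chi:=\sqrt{\mu/(2L)}$. By \eqref{eq:gs}, both $\norm{\nabla D(x_k)}$ and $\norm{\nabla D(x_{k+1})}$ are at most $E:=\sqrt{2L\tau}\,s_k$, and so
\[
s(x_k)^Td_k\le(-\chi s_k+2E)\norm{d_k}.
\]
Let $p:=x_{k+1}-x_k$. Both $p$ and $p-\alpha_kd_k$ have norm at most $\alpha_k\norm{d_k}$. The second vector is supported on the variables that become zero, whose total weight is at most $\tau s_k^2$. Since $x_{k+1}$ lies in the closed orthant face of $x_k$, \eqref{eq:split} and convexity of $D$ give
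\[
\Delta_{k+1}-\Delta_k\le\nabla D(x_{k+1})^Tp+s(x_k)^Tp\le(-\chi s_k+3E+\sqrt\tau s_k)\,\alpha_k\norm{d_k}.
\]
The result follows with $c_2:=\chi/2$ and $\sqrt\tau:=c_2/(1+3\sqrt{2L})$.
\end{proof}

To use this lemma, we group iterations into disjoint \emph{blocks}. Let $\tau':=\tau/(4C_1)$ and scan the iterations in order. An iteration $k$ that is not yet in a block opens one if $\Delta_k\le\tau's_k^2$. This block is $\{k,\dots,k'\}$, where $k'\ge k$ is the first iteration with $s_{k'+1}^2<(1-\tau/2)s_k^2$, in which case we call the block \emph{complete}. If there is no such iteration, the block extends to the end of the run, which is finite by~\cite{CCR17}. Since $\Psi$ is nonincreasing,
\begin{equation}\label{eq:block}
(1-\tau/2)s_k^2\le s_j^2\le(1+\tau/4)s_k^2\quad\text{for }k\le j\le k'.
\end{equation}
It follows that Lemma~\ref{lem:short} applies to every $j\in\Sc_\phi$ with $k\le j<k'$.

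\begin{lemma}\label{lem:blocks}
There are $O(\min\{n,\lep\})$ blocks.
\end{lemma}

\begin{proof}
At most one block is incomplete. A complete block has $\Psi_{k'+1}\le(1-\tau/4)s_k^2\le(1-\tau/4)\Psi_k$. Since $\Psi_0\lesssim1$ by \eqref{eq:gs}, and $\epsilon^2\lesssim\Psi_k$ whenever a block opens, there are $O(\lep)$ blocks.

In a complete block, the signed variables that are present at $x_k$ and absent at $x_{k'+1}$ have total weight greater than $\tau s_k^2/2>C_1\Delta_k$. By Lemma~\ref{lem:beta}, all signed variables that enter from iteration $k$ onward have total weight at most $C_1\Delta_k$. Thus some signed variable leaves during the block and never returns. This can happen at most $2n$ times.
\end{proof}

We can now count the support expansions.

\begin{lemma}\label{lem:count}
It holds that $|\Sc_\beta|\lesssim\lep+\min\{n,\lep\}^2$.
\end{lemma}

\begin{proof}
If $j\in\Sc_\beta$ is in no block, then $s_j^2<\Delta_j/\tau'$. Then \eqref{eq:split} gives $\Delta_j\lesssim D_j+\sqrt{\Delta_jD_j}$, so $\Delta_j\lesssim D_j$. By Lemma~\ref{lem:beta}, iteration $j$ reduces $\Delta$ by a fixed fraction. There are $O(\lep)$ such iterations.

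Now fix a block $\{k,\dots,k'\}$ and define
\[
V_j:=\sqrt{D_j}+\frac{\sqrt L}{c_2}\,\frac{\Delta_j}{s_k}\quad\text{for }k\le j\le k'.
\]
By \eqref{eq:gs}, $\sqrt D$ is Lipschitz with constant $\sqrt{L/2}$. Hence Lemma~\ref{lem:short} and \eqref{eq:block} give $V_{j+1}\le V_j$ for $j\in\Sc_\phi$ with $j<k'$. From \eqref{eq:split}, \eqref{eq:block}, and $D_j\le s_k^2$ we obtain $V_j\lesssim\sqrt{D_j}$. By Lemma~\ref{lem:beta}, every $j\in\Sc_\beta$ with $j<k'$ therefore reduces $V$ by a fixed fraction. Since $\epsilon\lesssim V_j\lesssim1$, the block contains $O(\lep)$ elements of $\Sc_\beta$. With Lemma~\ref{lem:blocks}, this proves the claim when $\lep\le n$.

For $\lep>n$ we need a second bound. Call $j\in\Sc_\beta$ in the block \emph{undone} if each variable that it frees is zero at one of $x_{j+1},\dots,x_{k'}$. An expansion that is not undone frees some variable for the last time in the block, so there are at most $n$ of these. Let $j$ be the first undone expansion, if there is one. A freed variable returns to zero through steps in $\Sc_\phi$ alone, so Lemmas~\ref{lem:beta} and~\ref{lem:short} give
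\[
V_j\lesssim\sqrt{D_j}\lesssim\norm{x_{j+1}-x_j}\le\sum_{i\in\Sc_\phi,\ j<i<k'}\norm{x_{i+1}-x_i}\lesssim\frac{\Delta_k}{s_k}.
\]
Since also $\Delta_{k'}/s_k\lesssim V_{k'}$, the block contains at most $n+O(1+\log(\Delta_k/\Delta_{k'}))$ expansions. There are $O(n)$ blocks, and the logarithms sum to $O(\lep)$ because $\Delta$ is nonincreasing. The total is $O(n^2+\lep)$.
\end{proof}

This brings us to our first main result.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, and for any directions satisfying \eqref{eq:dir}, Algorithm~1 has $|\Sc_\beta|\le C(\lep+\min\{n,\lep\}^2)$ and terminates within $Cn(\lep+\min\{n,\lep\}^2)$ iterations. The constant $C$ depends only on $(\mu,L,\gamma,\eta,\xi)$.
\end{theorem}

\begin{proof}
The support grows only in iterations of $\Sc_\beta$, so $|\Sc_\phi^{\rm ADD}|\le n(1+|\Sc_\beta|)$. Now apply Lemmas~\ref{lem:SD} and~\ref{lem:count}.
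\end{proof}

\begin{remark}\label{rem}
The squared term disappears if the test in step~2 is replaced by $\norm{\beta(x_k)}\le\gamma\norm{g(x_k)}$. Lemmas~\ref{lem:beta} and~\ref{lem:SD} remain valid because $\norm\phi\le\norm g$. Moreover, $\norm{\beta}\le\norm{\nabla D}$, so \eqref{eq:gs} and \eqref{eq:split} give $\Delta_k\lesssim D_k$ for every $k\in\Sc_\beta$. The modified method thus needs $O(\lep)$ expansions and $O(n\lep)$ iterations.
\end{remark}

\section{Worst-Case Examples}

In this section, we show that Theorem~\ref{thm:upper} is tight. We first describe some common tools, and then give one family of examples for each term of the bound. Algorithm~1 always uses Newton directions, and all constants depend only on $(\gamma,\xi)$. A family of quadratics is \emph{well conditioned} if all Hessian eigenvalues lie between two positive constants.

\subsection{Construction details}\label{sec:tools}

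Given a strongly convex quadratic $q$ and $x_0\ge0$, let $f(x):=q(x)-\lambda\mathbf 1^Tx$, where $\lambda$ exceeds the maximum of $\norm{\nabla q}_\infty$ on $\{x:q(x)\le q(x_0)\}$. Then $F=q$ on the nonnegative orthant, the iterates stay in this orthant, and at each iterate
\[
[\beta(x)]_i=\min\{[\nabla q(x)]_i,0\}\ \text{ if }[x]_i=0,\qquad
[\phi(x)]_i=\min\{[\nabla q(x)]_i,[x]_i\}\ \text{ if }[x]_i>0.
\]
It therefore suffices to specify $q$. For $t>0$, \emph{scaling by $t$} means replacing $q$ by $t^2q(\cdot/t)$. This multiplies the iterates, $\beta$, and $\phi$ by $t$ and the gap by $t^2$, and leaves the Hessian unchanged.

The \emph{Newton point} $z(x)$ minimizes $q$ over all vectors, of any sign, that vanish where $x$ does. Let $y_k(\alpha):=(x_k+\alpha(z(x_k)-x_k))_+$. We prescribe runs in the following form.

\begin{definition}
A \emph{script} is a sequence of nonnegative points $x_0,x_1,\dots$ in which each step $k$ is of one of two kinds.
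\begin{enumerate}
\item[(i)] A \emph{release}. With $\beta:=\beta(x_k)$, we have $\norm\beta>\gamma\norm{\phi(x_k)}$, $\beta^T\nabla^2q\,\beta<\norm\beta^2$, and $x_{k+1}=x_k-\beta$. If $k\ge1$, then $\nabla q(x_k)$ has no zero component outside the support of $x_k$.
\item[(ii)] A \emph{Newton step} of length $\alpha_k\in\{1,\xi,\xi^2,\dots\}$. Here $\norm{\beta(x_k)}<\gamma\norm{\phi(x_k)}$ and $x_{k+1}=y_k(\alpha_k)$. We have $q(x_{k+1})<q(x_k)$, and $q(y_k(\alpha))>q(x_k)$ for $\alpha_k/\xi\le\alpha\le1$. Neither $\nabla q(x_k)$ nor $x_k+\alpha_k(z(x_k)-x_k)$ has a zero component on the support of $x_k$.
\end{enumerate}
A Newton step is \emph{idle} if it does not change the support.
\end{definition}

\begin{lemma}\label{lem:script}
Until its termination test holds, Algorithm~1 follows any script without idle steps.
\end{lemma}

\begin{proof}
In a release, $q(x_{k+1})-q(x_k)<-\frac12\norm\beta^2$, so the unit step is accepted. In a Newton step, $\Ic_k$ is the whole support, so $d_k=z(x_k)-x_k$. On the segment from $x_k$ to $z(x_k)$ we have $q\le q(x_k)$. Each trial point with $\alpha>\alpha_k$ must therefore have been projected. It has smaller support and is rejected. The point $y_k(\alpha_k)$ has smaller support and is accepted.
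\end{proof}

We call a variable $w$ a \emph{follower} if it appears in $q$ only through a term $\frac h2(w-\Gamma(X))^2$, where $h>0$ and $\Gamma$ is an affine function of other variables $X$. While $w>0$, this term has no effect on the other components of the Newton point, and the \emph{residual} $w-\Gamma(X)$ vanishes at that point. A step of length $\alpha$ that projects neither $w$ nor $X$ thus multiplies the residual by $1-\alpha$. Adding followers preserves good conditioning if the numbers $h$ lie between positive constants and the linear parts of the maps $\Gamma$ form a matrix of bounded norm.

Algorithm~1 would not in general take the idle steps of a script. The next lemma forces it to take them, by adding $m$ very small followers that are freed in each release and then become zero one at a time.

\begin{lemma}\label{lem:pad}
Consider a finite script with $x_0=0$ in which every idle step comes after some release $k\ge1$. Let $\Lambda$ be a linear function and let $1>\omega_1>\dots>\omega_m>0$. Suppose that the following hold for each release $k\ge1$.
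\begin{enumerate}
\item[(a)] Exactly $m$ idle steps $j_1<\dots<j_m$ occur between it and the next release or the end.
\item[(b)] $\Lambda(x_k)>0$, and no variable on which $\Lambda$ depends enters or leaves the support in steps $k,\dots,j_m$.
\item[(c)] The ratios $R_j:=\Lambda(x_j)\big/\big(\Lambda(x_k)\prod_{k<l<j}(1-\alpha_l)\big)$ are defined and decreasing for $k<j\le j_m+1$, and $R_{j_i}>\omega_i>R_{j_i+1}$ for all $i$.
\end{enumerate}
Then, for all small $\delta>0$, the quadratic
\[
q_\delta(x,y):=q(x)+\tfrac12\sum_{i=1}^m(1-\omega_i)\big([y]_i-\delta\Lambda(x)\big)^2
\]
has a script that starts at the origin, has the same sequence of step kinds, and has no idle steps. As $\delta\to0$, the values of $\norm\beta$ and $\norm\phi$ along it tend to those along the given script.
\end{lemma}

\begin{proof}
For each release $k\ge1$ and $k<j\le j_i$, define
\[
[\hat y_j]_i:=\Lambda(x_k)(R_j-\omega_i)\prod_{k<l<j}(1-\alpha_l)>0,
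\]
and set $[\hat y_j]_i:=0$ otherwise. Apply the steps of the script, with the same lengths, to $q_\delta$, and call the resulting points $(x_j^\delta,y_j^\delta)$. We show by induction that $(x_j^\delta,y_j^\delta/\delta)\to(x_j,\hat y_j)$, with equal supports for small $\delta$.

Step $0$ is a release, since $\phi(0)=0$. It is unchanged because $\nabla q_\delta(0,0)=(\nabla q(0),0)$. If the claim holds at some $j\ge1$, then
\[
\nabla_xq_\delta\to\nabla q(x_j)\quad\text{and}\quad \delta^{-1}[\nabla_yq_\delta]_i\to(1-\omega_i)\big([\hat y_j]_i-\Lambda(x_j)\big).
\]
In particular, $\norm\beta$ and $\norm\phi$ converge, and the strict inequality between them persists.

If $j$ is a release, then $\hat y_j=0$ by (a). The same $x$-variables are freed as in the given script. By (b), every $[y]_i$ is freed too, and $[y_{j+1}^\delta]_i/\delta\to(1-\omega_i)\Lambda(x_j)=[\hat y_{j+1}]_i$. The curvature inequality persists by continuity.

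If $j$ is a Newton step and $[\hat y_j]_i>0$, then, with $k$ the latest release,
\[
[\hat y_j]_i-\Lambda(x_j)=-\omega_i\Lambda(x_k)\prod_{k<l<j}(1-\alpha_l)\ne0 .
\]
Thus $\nabla q_\delta$ has no zero component on the support. The $x$-part $z^\delta$ of the Newton point minimizes an $O(\delta^2)$ perturbation of $q$ on a fixed subspace, so $z^\delta\to z(x_j)$. Each positive $[y]_i$ has Newton component $\delta\Lambda(z^\delta)$. The trial points and their objective values converge uniformly in $\alpha\in[0,1]$, so the line search inequalities persist and the same $x$-variables become zero. By (b), the unprojected new value of a positive $[y]_i$, divided by $\delta$, tends to $\Lambda(x_k)(R_{j+1}-\omega_i)\prod_{k<l\le j}(1-\alpha_l)$. By (c), this is positive for $j<j_i$ and negative for $j=j_i$. This completes the induction, and shows that step $j_i$ is no longer idle.
\end{proof}

Note that $q_\delta\ge q$ with equality at the origin, so the initial gap does not grow. Also, $q_\delta$ is well conditioned for small $\delta$ if $q$ is and $\omega_1$ is bounded away from one.

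Our last tool uses one more follower to move from the origin to a prescribed point.

\begin{lemma}\label{lem:start}
Let $\bar q(X,Y)$ be well conditioned with $\norm{\nabla\bar q(0)}=O(1)$. Let $X^{\rm in}\ge0$ and $Y^{\rm in}:=(-\nabla_Y\bar q(0))_+$, and suppose that $\iota:=\norm{(X^{\rm in},Y^{\rm in})}$ is below a sufficiently small constant. For $U\ge2$, set
\[
h_0:=1-U^{-2},\quad G:=-\frac{X^{\rm in}+\nabla_X\bar q(0)}{h_0U},\quad \psi:=v-U-G^TX,\quad q(X,Y,v):=\bar q(X,Y)+\frac{h_0}2\psi^2 .
\]
Then $q$ is well conditioned, $\norm G=O(1/U)$, and the step from the origin to $x_1:=(X^{\rm in},Y^{\rm in},h_0U)$ is a release. At $x_1$ we have $0<|\psi|=O(1/U)$.
\end{lemma}

\begin{proof}
The first two claims are immediate. At the origin, $\nabla_Xq=-X^{\rm in}$ and $\partial_vq=-h_0U$. Hence $\beta(0)=-x_1$ and $\phi(0)=0$. At $x_1$, $\psi=-1/U-G^TX^{\rm in}=-(1+O(\iota))/U$. Finally,
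\[
x_1^T\nabla^2q\,x_1-\norm{x_1}^2=\nabla q(x_1)^Tx_1=O(\iota)+h_0\psi(U+\psi)<0.\qedhere
\]
\end{proof}

\subsection{An example for the squared term}

A small variable with a large positive partial derivative can dominate the Newton direction while contributing almost nothing to $\phi$. We use $M$ pairs $(a_p,b_p)$ of such variables, together with $M$ followers $w_j$ that we call \emph{gates}. While $a_p$ creeps toward zero, the gates are released one at a time to nearly optimal values. The long step that then removes $b_p$ sends all gates back almost to zero, and the work is repeated for the next pair.

\begin{lemma}\label{lem:square}
There is a constant $C_2$ with the following property. If $M\ge2$, $m\ge1$, and $\lep\ge C_2M$, then there is a well-conditioned LASSO problem in $3M+m+1$ variables, with $F(0)-F(x_*)\le1$, on which Algorithm~1 started at the origin performs at least $M(M-1)$ expansions and at least $M(M-1)(m+1)$ iterations.
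\end{lemma}

\begin{proof}
We proceed in six steps.

\medskip\noindent\textbf{Step 1: Constants and step lengths.}
Let $\rho:=\min\{\frac12,\frac1{4\gamma}\}$, and let $\zeta<\min\{\frac14,1-\xi\}$ be a power of $\xi$. Choose $\theta\ge1$ with
\begin{equation}\label{eq:theta}
\theta-(\theta+3)\xi/(1-\zeta)\ge1,
\end{equation}
and set $\vartheta:=(\theta+\frac12)/(\theta+1)\in[\frac34,1)$. Let $N:=M(m+1)$. For $0\le t\le N$, let $\alpha_t:=\alpha_0\zeta^t$, where $\alpha_0$ is the largest power of $\xi$ below $C_0^{-M}$ and $C_0$ is a large constant. Define
\[
T_N:=\vartheta\alpha_N,\qquad T_t:=\alpha_t+(1-\alpha_t)T_{t+1}\ \ (t<N),\qquad \Pi_t:=\prod_{i<t}(1-\alpha_i),
\]
and put $T:=T_0$ and $\nu:=T^{3/4}$. Then $\Pi_t=1-O(T)$, and
\begin{equation}\label{eq:clock}
\Pi_tT_t=T-1+\Pi_t,\qquad \vartheta\alpha_t\le T_t\le\frac{\alpha_t}{1-\zeta},\qquad T_t>\alpha_t\ \text{ for }t<N.
\end{equation}
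We write $\Ot(T^a)$ for a quantity bounded by $C^MT^a$, where the constant $C$ does not depend on $C_0$. For large $C_0$, such a quantity is negligible relative to $(C')^{-M}T^{a-1/4}$ for any given constant $C'$. All comparisons below are of this kind, and none of the constants involves $m$.

\medskip\noindent\textbf{Step 2: The objective.}
Let $\pi_1:=1$ and $\pi_{p+1}:=\frac12(1-(\theta+2)T)\pi_p$, so that $3^{1-p}\le\pi_p\le2^{1-p}$. For $X=(a_1,b_1,\dots,a_M,b_M)$, define $B_0:=2$ and
\begin{align*}
A_p&:=(a_p-T\pi_p)+\tfrac12B_{p-1},\\
B_p&:=(b_p-T\pi_p)+(\theta+1)(a_p-T\pi_p)+\tfrac12B_{p-1},
\end{align*}
and let $Q(X):=\frac12\sum_{p=1}^M(A_p^2+B_p^2)$. The linear part of $X\mapsto(A,B)$ has entries that decay geometrically away from the diagonal, and its inverse is banded with bounded entries. Hence $Q$ is well conditioned.

Let $X^p$ have $a_i=b_i=0$ for $i<p$ and $a_i=b_i=T\pi_i$ for $i\ge p$. With $e_{a_p}$ and $e_{b_p}$ denoting coordinate vectors, set
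\[
Z^p:=X^p+\pi_p(\theta e_{b_p}-e_{a_p})\quad\text{and}\quad W^p:=X^{p+1}-2\pi_{p+1}e_{b_p}.
\]
If the first $p-1$ pairs vanish, then $B_{p-1}=2\pi_p$ by induction. Substitution shows that $A_p,B_p,\dots,A_M,B_M$ all vanish at $Z^p$, and that all of them except $A_p$ vanish at $W^p$. Thus $Z^p$ minimizes $Q$ when the first $p-1$ pairs are fixed at zero, and $W^p$ does so when $a_p$ is fixed at zero as well.

For $1\le j\le M$, let $t_j:=(j-1)(m+1)$, choose $\kappa_j\in(\Pi_{t_j+1},\Pi_{t_j})$, and set $w_j^*:=\nu\rho^j$. Let $\Gamma:\R^{2M}\to\R^M$ be the affine map with
\begin{equation}\label{eq:Gamma}
\Gamma(0)=w^*,\qquad\Gamma(Z^p)=-\nu\kappa,\qquad\Gamma(W^p)=\nu(\mathbf 1-\kappa)\qquad(1\le p\le M).
\end{equation}
The vectors $Z^p/\pi_p$ and $W^p/\pi_p$ are within $O(T)$ of $\theta e_{b_p}-e_{a_p}$ and $-e_{b_p}$. They therefore form a basis with bounded inverse, so $\Gamma$ exists and its linear part has norm $\Ot(\nu)$. With $h:=1-\sqrt T$, define
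\[
\bar q(X,w):=Q(X)+\tfrac h2\norm{w-\Gamma(X)}^2 .
\]
The derivatives of $Q$ satisfy
\[
\partial_{b_p}Q=B_p+\tfrac12(A_{p+1}+\partial_{b_{p+1}}Q),\qquad \partial_{a_p}Q=A_p+(\theta+1)\partial_{b_p}Q,
\]
where the term in parentheses in the first formula is absent for $p=M$. At $X=0$, both $A_p$ and $B_p$ lie in $[(1-O(T))\pi_p,\pi_p]$. Backward induction gives $(1-O(T))\pi_p\le\partial_{b_p}Q(0)\le2\pi_p$.

We obtain $q$ from Lemma~\ref{lem:start} with $U:=1/T$ and $X^{\rm in}:=X^2+Te_{b_1}$. The first step leads to $X=X^{\rm in}$ and $w=hw^*$. Since $\nabla_X\bar q(0)=\nabla Q(0)+\Ot(\nu^2)>0$, all components of $G$ are negative.

\medskip\noindent\textbf{Step 3: Gradient estimates.}
Steps 4 and 5 maintain the following invariant from $x_1$ onward: $\norm X=O(T)$, $0<|\psi|=O(T)$, and each gate is either \emph{waiting}, with $w_j=\Ot(\nu T)$, or \emph{released}, with $w_j=hw_j^*+\Ot(\nu T)$. The variable $v$ is then close to $1/T$ at all iterates and Newton points, so it is never projected.

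The invariant gives $\Gamma(X)=w^*+\Ot(\nu T)$, and hence
\begin{equation}\label{eq:gw}
\partial_{w_j}q=\begin{cases}-h\nu\rho^j+\Ot(\nu T)&\text{if gate $j$ is waiting,}\\-h\sqrt T\nu\rho^j+\Ot(\nu T)&\text{if gate $j$ is released.}\end{cases}
\end{equation}
It also gives $\nabla_Xq=\nabla Q(0)+\Ot(T)$. By the derivative formulas above, for every $p$,
\begin{equation}\label{eq:gX}
\partial_{b_p}q\ge\pi_p/2\quad\text{and}\quad\theta+1\le\partial_{a_p}q/\partial_{b_p}q\le\theta+3 .
\end{equation}
In particular, no component of $\nabla q$ vanishes. Whenever all gates are positive, $\beta=0$ and $\phi\ne0$, as a Newton step requires.

\medskip\noindent\textbf{Step 4: Reset $p$.}
Suppose that $p<M$, that $X=X^{p+1}+b_pe_{b_p}$ with $b_p\ge T\pi_p$, and that all gates are released. This holds at $x_1$ with $p=1$. The Newton point has $X$-part $W^p$, and $b_p$ is its only negative component. By \eqref{eq:Gamma}, the projected unit step leads to
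\[
X=X^{p+1},\qquad w=\nu(\mathbf 1-\kappa)>0,\qquad\psi=-2\pi_{p+1}G^Te_{b_p}>0 .
\]
By convexity, $Q$ decreases by at least $b_p\,\partial_{b_p}Q(X^{p+1})\ge T\pi_p^2/2$. The follower terms are nonnegative before the step and $\Ot(T^{3/2})$ after it. Thus $q$ decreases, and we have a Newton step of length one that is not idle. All gates are now waiting.

\medskip\noindent\textbf{Step 5: Sweep $p$.}
Let $2\le p\le M$, and start from the point produced by reset $p-1$. We take Newton steps of lengths $\alpha_0,\dots,\alpha_N$, and release gate $j$ right after step $t_j$. We verify by induction on $t$ that this is a script and that all gates are positive before each Newton step.

By the induction hypothesis, the Newton point has had $X$-part $Z^p$ and $w$-part $-\nu\kappa$ throughout the sweep. Before step $t$ we therefore have $X=Z^p+\Pi_t(X^p-Z^p)$. With \eqref{eq:clock}, this gives
\[
a_p=\pi_p\Pi_tT_t,\qquad w_j=\nu(\Pi_t-\kappa_j)\ \text{ for each waiting gate.}
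\]
The direction has $X$-part $\pi_p\Pi_t(\theta e_{b_p}-e_{a_p})$. Its other components, and the corresponding components of $\nabla q$, are $\Ot(\nu)$. For the trial point $y(\alpha)$ with $\alpha\in(0,1]$, it follows that
\[
\nabla q(x)^T(y(\alpha)-x)=\pi_p\Pi_t\,\partial_{b_p}q\,\Big[\theta\alpha-\frac{\partial_{a_p}q}{\partial_{b_p}q}\min\{\alpha,T_t\}\Big]+\alpha\,\Ot(T^{3/2}).
\]
The factor in front of the bracket is at least $\pi_p^2/4$. If $\alpha\ge\alpha_t/\xi$, the bracket is at least $\alpha$ by \eqref{eq:theta}, \eqref{eq:clock}, and \eqref{eq:gX}. Convexity then gives $q(y(\alpha))>q(x)$. If $\alpha=\alpha_t$, the bracket is at most $(\theta-(\theta+1)\vartheta)\alpha_t=-\alpha_t/2$, while the second-order term of $q$ is $O(\alpha_tT)$. Hence $q(y(\alpha_t))<q(x)$.

Before projection, step $t_j$ makes gate $j$ strictly negative, and step $N$ does the same to $a_p$. All other positive variables stay positive. Indeed, the step lengths sum to $O(T)$, so the Newton steps of the sweep move each gate by $\Ot(\nu T)$ and move $X$ by $O(T)$. Each step multiplies $\psi$ by $1-\alpha_t$, and the projection of $a_p$ adds a positive amount $O(T^2)$ to it. The invariant is thus maintained.

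After step $t_j$, gate $j$ is the only zero variable with a negative partial derivative. By \eqref{eq:gw},
\[
\norm\beta>\tfrac12\nu\rho^j,\qquad\norm\phi\le\nu\Big(\sum_{i>j}\rho^{2i}\Big)^{1/2}+\Ot(T)\le2\nu\rho^{j+1}.
\]
Hence $\norm\beta>\gamma\norm\phi$. The curvature in $w_j$ is $h<1$, so the next step is a release. It sets $w_j=h[\Gamma(X)]_j$ and changes nothing else. This completes the induction. After step $N$, the hypotheses of reset $p$ hold if $p<M$.

\medskip\noindent\textbf{Step 6: Conclusion.}
The script consists of the first step followed by reset $1$, sweep $2$, reset $2$, and so on up to sweep $M$. It contains $M(M-1)$ releases after the first, each followed immediately by $m$ idle steps, and it has no other idle steps.

The vectors $X^p$ and $Z^p-X^p$ vanish on the first $p-1$ pairs and are independent on pair $p$. Hence there is a linear function $\Lambda$ of $X$ with $\Lambda(X^p)=T$ and $\Lambda(Z^p)=T-1$ for all $p$. By \eqref{eq:clock}, $\Lambda=\Pi_tT_t$ before step $t$ of any sweep. After the release of gate $j$ and $i\le m$ idle steps, the ratio in Lemma~\ref{lem:pad} is therefore
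\[
T_{t_j+1+i}/T_{t_j+1}\in(\zeta^i/2,\,2\zeta^i).
\]
Since $\zeta<\frac14$, that lemma applies with $\omega_i:=\zeta^{i-1/2}<\frac12$.

We have $q\ge0$ and $q(0)\le T^{-2}$. Also, $\norm{\beta(0)}>1$, and $\norm\phi\ge b_M\ge T\pi_M>T^2$ at all later points. After scaling by $T$, the initial gap is at most one and the termination test fails along the script whenever $\epsilon\le T^3$. Since $T\ge\xi C_0^{-M}$, Lemma~\ref{lem:script} gives the result.
\end{proof}

\subsection{An example for the linear term}

In the second example, two strictly inactive variables take turns approaching zero. The Newton direction always increases one of them, so every trial step long enough to remove the other is rejected.

\begin{lemma}\label{lem:cycle}
For every $m\ge0$, there is a well-conditioned quadratic $\bar q(a,b,u,w)$ with $\bar q(0)=0$ and $\nabla\bar q(0)=(1,1,0,0)$ that has an infinite script divided into rounds. Each round consists of a release of $u$ and $w$, a Newton step that removes $u$, $m$ idle steps, and a Newton step that removes $w$. In round $j\geq0$, the variables $a$ and $b$ are positive, and both $\norm{(a,b)}$ and the norm of the iterate are within constant factors of $\alpha_0\xi^j$. Here $\alpha_0$ may be any power of $\xi$ below $c_3^{m+1}$, where $c_3\in(0,1)$ is a constant.

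If $m\geq1$, every release satisfies conditions (a)--(c) of Lemma~\ref{lem:pad} with $\Lambda=a+b$ and common thresholds $\omega_i$ that are bounded away from one.
\end{lemma}

\begin{proof}
We again give the construction first and verify it afterward.

\medskip\noindent\textbf{Step 1: The objective.}
Let $\zeta$ be a sufficiently small constant power of $\xi$. Define points in the plane by
\[
P_i:=\big(\zeta+\sqrt\xi(1-\zeta^{i-1}),\ \zeta^{i-1}\big)\quad(1\le i\le m+2),\qquad P_0:=P_{m+2}/\xi .
\]
Then $P_0=(\xi^{-1/2},0)+O(\zeta)$. With
\[
Z:=P_1-P_0=(-\xi^{-1/2},1)+O(\zeta)\quad\text{and}\quad W:=(1-\zeta)(\sqrt\xi,-1),
\]
we have $P_{i+1}-P_i=\zeta^{i-1}W$ for $1\le i\le m+1$. Set
\[
\sigma_0:=-\mathbf 1^TW,\qquad\sigma_1:=\mathbf 1^T(W-Z),\qquad\sigma_2:=-[Z]_1-\sqrt\xi[Z]_2 .
\]
Up to $O(\zeta)$, these equal $1-\sqrt\xi$, $(1-\sqrt\xi)^2/\sqrt\xi$, and $\xi^{-1/2}-\sqrt\xi$, so they lie between positive constants. For a large constant $S$, let
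\[
Q(a,b,u):=a+b+\frac{(a+b-\sigma_1u/S)^2}{2\sigma_0}+\frac{(a+\sqrt\xi\,b-\sigma_2u/S)^2}2+\frac{\sigma_1(u/S)^2}2 .
\]
Differentiation shows that $(Z,-S)$ minimizes $Q$, and that $(W,0)$ minimizes $Q$ subject to $u=0$. Moreover, $\partial_u^2Q<1$, and for $a,b>0$,
\begin{equation}\label{eq:gu}
0<-\partial_uQ(a,b,0)\le C(a+b)/S,
\end{equation}
with $C$ independent of $S$.

The numbers $r_i:=\mathbf 1^TP_i/\mathbf 1^TP_0$ decrease from $r_0=1$ to $r_{m+2}=\xi$. Their gaps are at least a constant times $\zeta^m$, and $r_1=\sqrt\xi+O(\zeta)$. Let $\omega_i:=(r_i+r_{i+1})/2$ for $1\le i\le m+1$. With $h:=1-\omega_{m+1}\ge(1-\xi)/2$ and $K:=4\gamma/(1-\xi)$, define
\[
\bar q(a,b,u,w):=Q(a,b,u)+\tfrac h2\big(w-K(a+b)\big)^2 .
\]
This family is well conditioned. From here on, $\zeta$ and $S$ are fixed and may enter the constants.

\medskip\noindent\textbf{Step 2: The points.}
In the round with scale $\alpha:=\alpha_0\xi^j$, Newton step $0$ has length $\alpha$ and moves $X:=(a,b)$ toward $Z$. Steps $i=1,\dots,m+1$ have lengths $\alpha\zeta^{i-1}$ and move $X$ toward $W$. List the Newton steps of all rounds in order, with lengths $\alpha_t$ and targets $z_t\in\{Z,W\}$, and define
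\[
X_t:=-\sum_{t'\ge t}\frac{\alpha_{t'}z_{t'}}{\prod_{l=t}^{t'}(1-\alpha_l)} .
\]
Then $X_{t+1}=(1-\alpha_t)X_t+\alpha_tz_t$. If $t$ is step $i$ of the round with scale $\alpha$, then $\sum_{t'\ge t}\alpha_{t'}=O(\alpha)$, and $-\sum_{t'\ge t}\alpha_{t'}z_{t'}$ telescopes to $\alpha P_i$. Therefore
\begin{equation}\label{eq:Xt}
X_t=\alpha P_i+O(\alpha^2).
\end{equation}
We choose $c_3$ so that $\alpha_0/\zeta^{m+1}$ is below a sufficiently small constant. In particular, $X_t>0$. The script starts at $(X_0,0,0)$.

\medskip\noindent\textbf{Step 3: The switching tests and supports.}
During a round, all variables are $O(\alpha)$, so $\nabla\bar q=(1,1,0,0)+O(\alpha)$. At its start, $u=w=0$, $\norm\phi=\norm X$, and $\norm\beta\ge hK(a+b)\ge2\gamma\norm X$. The partial derivatives in $u$ and $w$ are negative, and the Hessian in these two variables is diagonal with entries below one. The first step is thus a release of both, and their partial derivatives are nonzero afterward.

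At Newton step $0$, we have $\beta=0$. By \eqref{eq:gu}, the unprojected new value of $u$, namely $(1-\alpha)u-\alpha S$, is negative because $S$ is large. At the later Newton steps, \eqref{eq:gu} gives $\norm\beta\le C(a+b)/S<\gamma\norm X\leq\gamma\norm\phi$.

With $\Lambda=a+b$, the ratio $R$ of Lemma~\ref{lem:pad} equals $r_i+O(\alpha)$ after $i$ Newton steps, by \eqref{eq:Xt}. It therefore decreases and crosses $\omega_i$ strictly in step $i$. The release gives the follower $w$ the residual $-\omega_{m+1}K(a+b)\neq0$, and each Newton step multiplies this residual by one minus its length. Thus the unprojected value of $w$ is a positive multiple of $R-\omega_{m+1}$. It follows that $w$ is removed exactly in step $m+1$, and that steps $1,\dots,m$ are idle.

\medskip\noindent\textbf{Step 4: The line searches.}
For a trial length $\alpha'\in(0,1]$, the first-order change in $\bar q$ equals the change in $a+b$ plus $O(\alpha\alpha')$. The second-order change is nonnegative and $O(\alpha'^2)$. At the prescribed length, $a+b$ changes by $\alpha'(\mathbf 1^Tz_t+O(\alpha))\le-\alpha'(\sigma_0-O(\alpha))$, so $\bar q$ decreases.

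Now let $\alpha'$ be at least $1/\xi$ times the prescribed length. In step $0$, $b$ increases by $\alpha'([Z]_2+O(\alpha))$, while $a$ decreases by at most its value, which is at most $\alpha'(\xi[P_0]_1+O(\alpha))$. For small $\zeta$, the two coefficients are close to $1$ and $\sqrt\xi$. In step $i\ge1$, $a$ increases by $\alpha'((1-\zeta)\sqrt\xi+O(\alpha))$, while $b$ decreases by at most its value, which is at most $\alpha'\xi(1+O(\alpha/\zeta^m))$. In both cases $a+b$ increases by at least a positive constant times $\alpha'$, so $\bar q$ increases.
\end{proof}

We now start this example from the origin and remove its idle steps.

\begin{lemma}\label{lem:linear}
There is a constant $C_3$ with the following property. If $m\ge1$, $J\ge1$, and $\lep\ge C_3(m+J)$, then there is a well-conditioned LASSO problem in $m+5$ variables, with $F(0)-F(x_*)\le1$, on which Algorithm~1 started at the origin performs at least $J$ expansions and at least $J(m+3)$ iterations.
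\end{lemma}

\begin{proof}
Take the first $J$ rounds of Lemma~\ref{lem:cycle} with the largest admissible $\alpha_0$, after reducing $c_3$ if necessary, and let $\bar\alpha:=\alpha_0\xi^J$. Apply Lemma~\ref{lem:start} with $X^{\rm in}:=X_0$, $Y:=(u,w)$, and $U:=\bar\alpha^{-2}$. Since $Y^{\rm in}=0$, the first step leads to the start of the script.

The follower $v$ stays positive and does not alter the other components of the Newton points or the released values of $u$ and $w$. The script never projects $a$ or $b$, so $\psi$ remains nonzero and $O(\bar\alpha^2)$. The new term thus changes the gradients and directions by $O(\bar\alpha^2)$, and the inequalities in Steps 3 and 4 of the preceding proof persist. Lemma~\ref{lem:pad} now removes the idle steps.

The objective is nonnegative on the orthant and at most $U^2$ at the origin. Along the script, $\max\{\norm\beta,\norm\phi\}>\bar\alpha^2$. After scaling by $1/U$, the initial gap is at most one, and Algorithm~1 follows the script whenever $\epsilon\le\bar\alpha^4$. Finally, $\log(1/\bar\alpha)=O(m+J)$.
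\end{proof}

\subsection{Lower bounds}

Combining the two examples gives our second main result.

\begin{theorem}\label{thm:lower}
Let $\gamma>0$, $\eta\in(0,\frac12]$, and $\xi\in(0,1)$. There are positive constants $\mu$, $L$, $c$, $n_0$, and $\epsilon_0$, depending only on $(\gamma,\xi)$, such that the following holds. For all $n\ge n_0$ and $\epsilon\in(0,\epsilon_0]$, there is a LASSO problem in $n$ variables satisfying Assumption~\ref{ass} with $x_0=0$ on which Algorithm~1 with Newton directions has
\[
|\Sc_\beta|\ge c\big(\lep+\min\{n,\lep\}^2\big)
\]
and performs at least $cn(\lep+\min\{n,\lep\}^2)$ iterations.
\end{theorem}

\begin{proof}
First suppose that $1\le\lep\le n^2$, so that $\lep\le\min\{n,\lep\}^2$. Apply Lemma~\ref{lem:square} with $M:=\lfloor\min\{n/6,\lep/C_2\}\rfloor$ and $m:=n-3M-1\ge n/2-1$. We have $M\ge2$ if $n_0$ is large and $\epsilon_0$ is small.

Now suppose that $\lep>n^2$, so that $\min\{n,\lep\}^2<\lep$. Apply Lemma~\ref{lem:linear} with $m:=n-5$ and $J:=\lfloor\lep/(2C_3)\rfloor$. Its hypotheses hold once $n_0\ge\max\{6,2C_3\}$.
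\end{proof}

Our last result concerns a single problem on which the method is run with zero tolerance.

\begin{theorem}\label{thm:four}
For all $\gamma>0$, $\eta\in(0,\frac12]$, and $\xi\in(0,1)$, there is a LASSO problem in four variables, with solution $x_*=0$ and $|[\nabla f(x_*)]_i|<\lambda$ for $i\in\{1,2\}$, that has the following property. From certain starting points arbitrarily close to $x_*$, Algorithm~1 with Newton directions and $\epsilon=0$ generates an infinite sequence such that
\begin{enumerate}
\item[(i)] $[x_k]_1>0$ and $[x_k]_2>0$ for all $k$; and
\item[(ii)] $\xi^{-k/3}\norm{x_k-x_*}$ is bounded above and bounded away from zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $m=0$ in Lemma~\ref{lem:cycle}. Each round has three steps, none of them idle, so Algorithm~1 follows the script by Lemma~\ref{lem:script}. The quadratic does not depend on $\alpha_0$, which may be arbitrarily small, and one value $\lambda\ge1$ serves for all these starting points. Since $\nabla f(0)=(1-\lambda,1-\lambda,-\lambda,-\lambda)$, the origin is the solution and the first two variables are strictly inactive.
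\end{proof}

\section{Conclusions}

On well-conditioned problems started at the origin with bounded initial gap, the worst-case iteration count of FaRSA is of order $n\lep+n\min\{n,\lep\}^2$, and solving the subproblems exactly does not improve it. The two losses relative to ISTA have separate causes. The factor $n$ arises because the projected search can stop just short of an important bound many times in a row, each time removing a negligible variable. The second logarithm arises because $\phi$ hides small variables with large partial derivatives, and it disappears under the change of test in Remark~\ref{rem}.

The examples use finely tuned data and exact arithmetic. They concern the algorithm as analyzed in~\cite{CCR17}, without the step scaling and truncated conjugate gradient solves of its implementation, and they do not conflict with the good practical performance reported there. We have not determined the sharp dependence on the condition number, or the complexity when proper subsets of the index sets are used.

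\end{document}
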